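# A Short Derivation of the Breakdown Point of Least Median and Least Trimmed Loglinear Estimators

Claude

*Autonomous unpublished manuscript*

Shane and Simonoff (2001) fitted loglinear models to contingency tables by least median and least trimmed criteria. Their main theorem gives the breakdown point of the optimally trimmed weighted logged estimator as $\lfloor (d-G+1)/2\rfloor/d$, where $d$ is the number of cells and $G$ is the largest number of rows of the design matrix in a proper subspace. This article gives a short, self-contained proof for every table of positive counts and every design of full rank. Contaminated counts may be any positive numbers, and every minimizer of a criterion is regarded as an estimate. The lower bound follows from one inequality. The upper bound is proved both for fixed weights and for weights recomputed from the contaminated table, where the usual equivariance argument does not apply. Under the same assumptions the robust Pearson estimators are shown to have exactly the same breakdown point.

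**Key Words:** Contingency table; Equivariance; Pearson residual; Two-step estimator.

## 1. INTRODUCTION

A few unusual cells can dominate the fit of a model to a contingency table. The resistance of an estimator to such cells is measured by its breakdown point (Donoho and Huber 1983), the smallest fraction of cells whose replacement can carry the estimate beyond all bounds. Loglinear designs have many linear dependencies among their rows, so regression results that assume general position are not available.

Rousseeuw (1984) introduced the least median of squares (LMS) and least trimmed squares (LTS) estimators. Müller (1995) and Mili and Coakley (1996) studied the breakdown of such estimators for designs that are not in general position. Vandev (1993) and Vandev and Neykov (1998) obtained general lower bounds from a compactness condition called fullness, which Müller and Neykov (2003) related to the design of a generalized linear model. Müller (2013) combined fullness with the equivariance bound of Davies and Gather (2005), in what appears to be the most economical general treatment.

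Shane and Simonoff (2001) adapted LMS and LTS to tables, using either Pearson residuals or logged residuals weighted by the fitted counts of a preliminary robust fit. Kuhnt, Rapallo, and Rehage (2014) later used the Pearson version to detect outliers. Theorem 3 of Shane and Simonoff gives the breakdown point of the weighted version. Following Mili and Coakley, its lower bound is obtained by constructing an extremal unbounded fit and classifying the residuals of that fit. Its upper bound comes from equivariance, with the weights treated as fixed. The weights in the statement depend on the table, however, and the resulting estimator need not be equivariant (see Section 3.1).

This article proves that theorem directly, for positive counts and a design of full rank, with real-valued contamination and with all minimizers counted as estimates. No extremal unbounded fit, fullness theory, or other outside result is used. For fixed weights the proof takes a few lines. The ideas in those lines are known, and the gain there is one of economy. Lemma 1 reduces the counting argument of Rousseeuw (1984), Vandev (1993), and Müller and Neykov (2003) to an explicit inequality, and the upper bound is the two-sample argument of Rousseeuw and Leroy (1987) and Mili and Coakley (1996). The upper bound for recomputed weights, which rests on Lemma 2, appears to be new. So does the exact breakdown point of the Pearson estimators for a general design.

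Section 2 defines the estimators and states the results. Section 3 gives two small examples, and Section 4 concludes. All proofs are in the appendix.

## 2. THE ESTIMATORS AND THEIR BREAKDOWN POINTS

### 2.1 DEFINITIONS

Let $n_1,\dots,n_d$ be positive counts, and put $y_k=\log n_k$. The model is $\log e_k=\mathbf z_k^{\mathrm T}\boldsymbol\beta$, where the $d\times p$ matrix $\mathbf Z$ with rows $\mathbf z_k^{\mathrm T}$ has rank $p$. As in the appendix of Shane and Simonoff (2001), let

$$G=\max_{\mathbf v\ne\mathbf 0}\#\{k:\mathbf z_k^{\mathrm T}\mathbf v=0\},\qquad m=\lfloor (d-G+1)/2\rfloor .$$

Call a set of $G$ cells a *flat* if some $\mathbf v\neq\mathbf 0$ is orthogonal to all of its rows. The vector $\mathbf u=\mathbf Z\mathbf v$ is then zero on the flat and nonzero at every other cell. Any $G+1$ rows have rank $p$, so there is a constant $\sigma>0$ such that

$$\max_{k\in I}|\mathbf z_k^{\mathrm T}\boldsymbol\beta|\ge\sigma\|\boldsymbol\beta\|\quad\text{for all }\boldsymbol\beta\text{ and all sets }I\text{ of more than }G\text{ cells.}\tag{2.1}$$

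Throughout, the trimming constant $h$ lies in the optimal range $\lfloor (d+G+1)/2\rfloor\le h\le\lfloor (d+G+2)/2\rfloor$. Equivalently,

$$G+m\le h\le d-m+1.\tag{2.2}$$

A contaminated table is formed by replacing some counts with arbitrary positive numbers. The other cells are *clean*. Write $n_k^*$ and $y_k^*$ for its counts and logged counts, and let $r_k(\boldsymbol\beta)=y_k^*-\mathbf z_k^{\mathrm T}\boldsymbol\beta$. The *loss* of cell $k$ is

$$\ell_k(\boldsymbol\beta)=w_kr_k^2\quad\text{(weighted logged)}\qquad\text{or}\qquad \ell_k(\boldsymbol\beta)=(n_k^*-e_k)^2/e_k\quad\text{(Pearson)},$$

where the weights $w_k$ are positive. For a set $S$ of cells, let $Q_S(\boldsymbol\beta)$ be the maximum of the losses on $S$ (median version) or their sum (trimmed version), with $Q_\emptyset=0$. An *estimate* is a minimizer of

$$Q(\boldsymbol\beta)=\min_{|S|=h}Q_S(\boldsymbol\beta),$$

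which is the $h$th smallest loss or the sum of the $h$ smallest losses. We say that $\boldsymbol\beta$ *keeps* a set $S$ that attains this minimum.

The weights may be fixed in advance, as in the unweighted estimator, which has $w_k=1$. The *two-step* estimator instead takes $w_k=\exp(\mathbf z_k^{\mathrm T}\tilde{\boldsymbol\beta})$. Here the *pilot* $\tilde{\boldsymbol\beta}$ is an unweighted estimate of either version, computed from the same table with the same $h$.

The *breakdown point* is $1/d$ times the least $i$ for which the estimates from all tables with at most $i$ contaminated cells form an unbounded set. If a criterion has several minimizers, at either step, all of them are included. This convention has no effect when minimizers are unique, and Section 3.2 shows that some convention is needed when they are not.

### 2.2 PROPERTIES OF THE CRITERIA

The first lemma gives all of the lower bounds. It asks nothing of the contaminated cells.

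**Lemma 1.** *Suppose that fewer than $m$ cells are contaminated. Let $a,A>0$ be such that every clean cell has $\ell_k(\mathbf 0)\le A$ and $\ell_k(\boldsymbol\beta)\ge a\,r_k(\boldsymbol\beta)^2$ for all $\boldsymbol\beta$. Then $Q(\boldsymbol\beta)\le Q(\mathbf 0)$ implies*

$$\sigma\|\boldsymbol\beta\|\le\max_k|y_k|+\sqrt{hA/a}.$$

The lemma applies to both kinds of loss, because

$$(n_k^*-e_k)^2/e_k=n_k^*(2\cosh r_k-2)\ge n_k^*r_k^2.\tag{2.3}$$

It also shows that estimates exist, since $Q$ is continuous and any table may be regarded as a clean one.

Sums and maxima of nonnegative numbers share the following *exchange property*: if one entry falls by more than the total final value of the entries that rise, then neither the sum nor the maximum increases. For the sum this is immediate. For the maximum, each entry that rises ends below the old value of the one that fell.

The second lemma uses this property to move a fit toward a heavily weighted outlier. Here and below $t\to\infty$. Tables, weights, fits, and sets of cells may depend on $t$, but $\mathbf v$ and the constants in $O(\cdot)$ do not.

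**Lemma 2.** *Consider the weighted logged loss, and let $\mathbf u=\mathbf Z\mathbf v$ and $M\subseteq S$. Suppose that $r_k(\boldsymbol\beta)=tu_k+O(1)$ with $u_k\ne0$ on $M$, and that $r_k(\boldsymbol\beta)=O(1)$ on $S\setminus M$. Suppose also that there is a cell $j\in M$ such that $w_k=O(w_j)$ for every $k\in S\setminus M$ with $u_k\neq0$. Then $Q_S(\boldsymbol\beta+\sqrt t\,\mathbf v)\le Q_S(\boldsymbol\beta)$ for large $t$.*

### 2.3 BREAKDOWN POINTS

**Theorem 1.** *Let the original counts be positive, let $\mathbf Z$ have full column rank, and let $h$ satisfy (2.2). In the sense of Section 2.1, the median and trimmed weighted logged estimators have breakdown point*

$$m/d=\lfloor (d-G+1)/2\rfloor/d.$$

*This holds for any fixed positive weights, including $w_k=1$, and for the two-step weights from an LMS or LTS pilot.*

**Theorem 2.** *Under the same assumptions, the median and trimmed Pearson estimators have breakdown point $m/d$. The value is unchanged if contamination may only increase counts.*

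Theorem 1 contains Theorem 3 of Shane and Simonoff (2001). It does not require a grand mean term in the model. Its lower bound holds however ties are broken, and for fixed weights its upper bound also holds under any equivariant rule for breaking ties.

Theorem 2 sharpens their Theorem 4, which places the breakdown point under increased counts between $m/d$ and $\lfloor(d+1)/2\rfloor/d$. They reported that the lower value is attained for the two-way independence and uniform association models. By Theorem 2 it is always attained. They also observed that a count near zero may escape trimming by the Pearson criterion. Theorem 2 shows that fewer than $m$ such counts nevertheless have only a bounded effect.

## 3. EXAMPLES

Both examples use the independence model for a $2\times2$ table. Here $d=4$, $G=2$, $m=1$, and $h$ is 3 or 4.

### 3.1 FAILURE OF EQUIVARIANCE

Take $h=4$, and use the trimmed version at both steps. List the cells by rows, let $\mathbf s=(1,-1,-1,1)^{\mathrm T}$, and suppose that the log odds ratio $\delta=\mathbf s^{\mathrm T}\mathbf y$ is nonzero. The possible residual vectors are those with $\mathbf s^{\mathrm T}\mathbf r=\delta$, so the weighted fit has

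$$r_k=s_k\,\delta\,w_k^{-1}\Big/\sum_i w_i^{-1}.$$

Doubling the first row of counts leaves $\delta$ unchanged. It doubles the first two pilot weights and preserves the other two, so the residuals change. A regression equivariant estimator would have the same residuals for both tables. Hence the upper bound for equivariant estimators cannot be applied to the two-step estimator.

### 3.2 TIES

Take $h=3$. Any three cells can be fitted exactly, so after one cell is contaminated the fit through the three clean cells is still a minimizer. A rule that always selects a minimizer of least norm therefore survives one outlier, although $m=1$. Thus the value $m/d$ cannot hold for every rule for breaking ties.

## 4. CONCLUSION

The lower bounds come directly from the two inequalities in (2.2). With fewer than $m$ outliers there are at least $h$ clean cells, and any $h$ cells include more than $G$ clean ones. With $m$ outliers, a bounded fit can be moved arbitrarily far without increasing the criterion, even when the weights are recomputed. These results concern exact minimizers and tables whose clean counts are positive. Sparse tables, and approximations based on randomly sampled elemental subsets, require separate study.

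## APPENDIX

**Proof of Lemma 1:** At least $d-m+1\ge h$ cells are clean, so $Q(\boldsymbol\beta)\le Q(\mathbf 0)\le hA$. A set kept by $\boldsymbol\beta$ contains at least $h-m+1>G$ clean cells, and each of them has $a(y_k-\mathbf z_k^{\mathrm T}\boldsymbol\beta)^2\le hA$. Apply (2.1) to these cells. □

**Proof of Lemma 2:** The move subtracts $\sqrt t\,u_k$ from $r_k$. Losses with $u_k=0$ do not change. Each loss on $M$ falls by $w_k\{2u_k^2t^{3/2}+O(t)\}$, and the remaining losses on $S$ end at $O(w_jt)$. For large $t$ the fall at $j$ exceeds their total, so the exchange property applies. □

**Proof of Theorem 1:** *Lower bound.* Let fewer than $m$ cells be contaminated. For fixed weights, Lemma 1 bounds the estimates uniformly. In particular it bounds the pilots, so the two-step weights lie between two positive constants that do not depend on the contamination. Lemma 1 then bounds the two-step estimates uniformly as well.

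*Upper bound for fixed weights.* Take $\mathbf v\ne\mathbf 0$ with $\mathbf u=\mathbf Z\mathbf v$ zero on a flat, and split the other $d-G\le2m$ cells into two sets of at most $m$ cells. Form one table by adding $tu_k$ to $y_k$ on the first set, and another by subtracting $tu_k$ from $y_k$ on the second. The two logged tables differ by $t\mathbf Z\mathbf v$, so their sets of estimates differ by $t\mathbf v$. They cannot both remain bounded.

*Upper bound for two-step weights.* Suppose that the estimates are bounded over all tables with at most $m$ contaminated cells. We obtain a contradiction by producing estimates whose norm tends to infinity. By (2.2) and $2m-1\le d-G\le 2m$, there are two cases.

*Case 1: $h=d-m+1$.* Fix a set $K$ of $h$ cells. Let $\mathbf P$ be the orthogonal projection onto the column space of the design restricted to $K$, and let $P_{jj}>0$ be its largest diagonal entry. Choose $\mathbf v$ so that $\mathbf u=\mathbf Z\mathbf v$ has $u_k=P_{kj}/P_{jj}$ on $K$. Since $P_{kj}^2\le P_{kk}P_{jj}$, we have $|u_k|\le u_j=1$ on $K$.

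Put $y_j^*=t$, and put $y_k^*=T$ at the $m-1$ cells outside $K$. For fixed $t$, apply the lower bound with the table in which only $j$ has been changed as the original table. It shows that pilots and estimates are bounded uniformly in $T$. We may therefore choose $T=T(t)$ so large that every pilot and every estimate keeps $K$. Since $Q\le Q_K$ everywhere, each of them minimizes its own criterion $Q_K$.

Let $f_k=\log w_k$ be the values fitted by the pilot on $K$.

- An LTS pilot is the least squares fit on $K$, so $f_k=tP_{jj}u_k+O(1)$.
- An LMS pilot has absolute residuals at most $t/2+O(1)$ on $K$, because the fit $t\mathbf v/2$ does. Hence $f_j\ge t/2-O(1)$, while $f_k\le t/2+O(1)$ for $k\ne j$.

In either case $w_k=O(w_j)$ on $K$. An estimate $\boldsymbol\beta$ is $O(1)$ by assumption, so Lemma 2 applies with $S=K$ and $M=\{j\}$. It shows that $\boldsymbol\beta+\sqrt t\,\mathbf v$ is also an estimate, a contradiction.

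*Case 2: $h=G+m=d-m$.* Write $Q^0$ for the unweighted criterion of the pilot. On the original table, choose a flat $F$ and a vector $\mathbf b$ that jointly minimize $Q^0_F(\mathbf b)$, and call the minimum $q$. It is attained, because there are finitely many flats and for each one the infimum is a squared distance to a subspace.

Take $\mathbf v\neq\mathbf 0$ with $\mathbf u=\mathbf Z\mathbf v$ zero on $F$, and choose its sign so that at least $m$ of the other $2m$ entries are negative. Among those $2m$ cells, let $L$ consist of $m$ with the smallest $u_k$, and let $U$ consist of the rest. Thus $u_k<0$ on $L$. Contaminate $U$ by putting

$$y_k^*=\mathbf z_k^{\mathrm T}(\mathbf b+t\mathbf v),\qquad k\in U.\tag{A.1}$$

We first show that $\mathbf b+t\mathbf v$ is a pilot for large $t$. It has $Q^0_{F\cup U}=q$. Suppose that $Q_S^0(\boldsymbol\beta)<q$ for some $\boldsymbol\beta$ and some set $S$ of $h$ cells. The clean cells of $S$ number at least $G$ and, by the choice of $q$, include no flat. Their rows therefore have rank $p$, which forces $\boldsymbol\beta=O(1)$. For large $t$ the residuals on $U$ then exceed $\sqrt q$ in absolute value, so $S=F\cup L$. This is impossible, since $F$ is a flat.

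Use this pilot, so that $w_k=\exp(\mathbf z_k^{\mathrm T}\mathbf b+tu_k)$. If $q=0$, then $\mathbf b+t\mathbf v$ fits $h$ cells exactly and is itself an estimate. If $q>0$, let $\boldsymbol\beta=O(1)$ be an estimate, and let $S$ be a set that it keeps.

- Suppose that $S$ contains a cell $j\in U$. On $L$ we have $u_k\le u_j$, and so $w_k=O(w_j)$. By Lemma 2 with $M=S\cap U$, the vector $\boldsymbol\beta+\sqrt t\,\mathbf v$ is an estimate.
- Otherwise $S=F\cup L$. Since $Q_F^0(\boldsymbol\beta)\ge q$ and the weights on $F$ do not depend on $t$, the largest loss on $F$, say at $i$, is bounded away from zero. Take any $j\in U$, move to $\boldsymbol\beta+s\mathbf v$ with $s=r_j(\boldsymbol\beta)/u_j=t+O(1)$, and replace $i$ by $j$ in $S$. The loss at $i$ is replaced by zero, and the other losses on $F$ do not change. The losses on $L$ become $O(t^2\exp(tu_k))$, which tends to zero. By the exchange property, $\boldsymbol\beta+s\mathbf v$ is an estimate for large $t$.

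Each alternative gives unbounded estimates, a contradiction. □

**Proof of Theorem 2:** By (2.3), Lemma 1 applies with $a=\min_k n_k$ and $A=1+\max_k n_k^2$. This gives the lower bound for arbitrary contamination. For the upper bound, suppose that the estimates are bounded over all tables in which at most $m$ counts have been increased.

If $h=d-m+1$, choose $\mathbf u=\mathbf Z\mathbf v$ and $j$ with $\max_k|u_k|=u_j=1$. Put the count $t$ in cell $j$ and in any $m-1$ other cells. The fit $(\log t)\mathbf v$ has expected counts $t^{u_k}\in[1/t,t]$, so its loss is zero at $j$ and $O(t)$ at each of the $h-1$ clean cells. Hence $\min Q=O(t)$. Every set of $h$ cells contains a contaminated one, whose loss at a bounded fit is of exact order $t^2$. This is a contradiction.

If $h=G+m=d-m$, take $\mathbf v\ne\mathbf 0$ with $\mathbf u=\mathbf Z\mathbf v$ zero on a flat $F$. After a change of sign if necessary, $\mathbf u$ is positive on a set $U$ of $m$ cells. Let $C\supseteq F$ be the set of the other $h$ cells, and let $\mathbf b$ minimize $Q_C$. Such a minimizer exists by (2.1) and (2.3). Contaminate $U$ as in (A.1), which sends its counts to infinity. An estimate $\boldsymbol\beta$ is bounded by assumption, so it keeps $C$ for large $t$. Then

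$$Q(\mathbf b+t\mathbf v)\le Q_{F\cup U}(\mathbf b+t\mathbf v)=Q_F(\mathbf b)\le Q_C(\mathbf b)\le Q_C(\boldsymbol\beta)=Q(\boldsymbol\beta).$$

Thus $\mathbf b+t\mathbf v$ is an estimate, again a contradiction. □
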